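\documentclass[12pt,a4paper]{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\s}{\sigma}
\newcommand{\vr}{\varrho}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}

\title[Synapses needed for a huge capacity]{On the number of synapses needed for a huge storage capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{Primary: 82C32, Secondary: 68T05, 60B20, 92B20}

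\keywords{Associative memory, Hopfield model, storage capacity, learning rules, Krawtchouk polynomials, Schatten norms}

\begin{abstract}
Demircigil, Heusel, L\"owe, Upgang and Vermet \cite{DHLUV} showed that a Hopfield model with exponential interaction stores $e^{\alpha N}$ random patterns on $N$ neurons and repairs $\vr N$ random errors in one update. We determine how many synapses such a memory needs. We admit every learning rule and every network in which a neuron thresholds a linear combination of $R$ functions of the configuration, provided these functions do not depend on the patterns. Suppose that one update has to repair any $\vr N$ errors in any pattern, and that the load is below the one at which the corresponding Hamming balls begin to overlap. Then the least possible $R$ is $e^{(s+o(1))N}$ for an explicit exponent $s>\alpha$. This exponent is attained by Hebb's rule with interactions of order proportional to $N$. For random errors we obtain the same exponent at all loads covered by \cite{DHLUV}, if $\vr\le 1/4$ and the network computes with numbers of subexponential length.
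\end{abstract}

\maketitle

\section{Introduction}

An associative memory should hold many patterns, restore them from badly corrupted copies, and do so with few synapses. In Hopfield's model \cite{Hopfield} there are $N$ neurons with values $\pm1$ and $M$ patterns $\xi^1,\dots,\xi^M\in\{-1,+1\}^N$. Throughout, the patterns are independent and uniformly distributed. A configuration $\s$ is updated according to
$$
T_i(\s)=\sgn\Bigl(\sum_{j\ne i}J_{ij}\s_j\Bigr),\qquad J_{ij}=\sum_{\mu=1}^M\xi_i^\mu\xi_j^\mu .
$$
This network stores of the order of $N/\log N$ patterns, and it corrects a linear number of random \cite{MPRV} and even of arbitrary \cite{KP} errors. Interactions of a fixed higher order raise the capacity to a power of $N$, see e.g.\ \cite{BV}. Krotov and Hopfield \cite{KH} wrote such models in the form
\begin{equation}\label{eq:KH}
T_i(\s)=\sgn\sum_{\mu=1}^M\Bigl[F\Bigl(\xi_i^\mu+\sum_{j\ne i}\xi_j^\mu\s_j\Bigr)-F\Bigl(-\xi_i^\mu+\sum_{j\ne i}\xi_j^\mu\s_j\Bigr)\Bigr].
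\end{equation}

We will use two notions of retrieval. Write $T=(T_i)_{i\le N}$, and let $\mathcal B(\xi,\vr N)$ be the Hamming ball of radius $\vr N$ around $\xi$. Once the patterns have been stored, draw cues $\wt\xi^\mu\in\mathcal B(\xi^\mu,\vr N)$ independently and uniformly. The events
\begin{align*}
\mathcal A_\vr&=\{T(\s)=\xi^\mu\text{ for all }\mu\text{ and all }\s\in\mathcal B(\xi^\mu,\vr N)\},\\
\mathcal R_\vr&=\{T(\wt\xi^\mu)=\xi^\mu\text{ for all }\mu\}
\end{align*}
describe the correction of arbitrary and of random errors, respectively. From now on $M=\lceil e^{\alpha N}\rceil$, and
$$
H(x)=-x\log x-(1-x)\log(1-x),\qquad I(x)=\log2-H\bigl(\tfrac{1-x}2\bigr).
$$
Our starting point is the following result.

\begin{theorem}[\cite{DHLUV}, main theorem and the remarks after it]\label{thm:source}
Let $F(x)=e^x$ in \eqref{eq:KH}. If $0\le\vr<1/2$ and $0<\alpha<I(1-2\vr)/2$, then $\P(\mathcal R_\vr)\to1$.
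\end{theorem}

A similar model appears in \cite{CG}. Its continuous version is the attention mechanism of transformers \cite{Ramsauer}, and the capacity of that version is analyzed in \cite{LM}.

The exponential model can be read in two ways. One may keep the list of all patterns and evaluate \eqref{eq:KH} directly. Then the patterns are no longer superposed in synapses, as they are in the $J_{ij}$. Or one may expand the exponential into Hebbian interactions of all orders. Then each neuron has $2^{N-1}$ synapses, vastly more than there are patterns. How many synapses does a huge capacity with large basins of attraction really require? We ask this without restricting either the form of the interactions or the way in which they are learned.

\begin{definition}\label{def:net}
A \emph{network with $R$ synapses per neuron} consists of feature maps $\varphi_i:\{-1,+1\}^N\to\R^R$, $i\le N$, which are chosen independently of the patterns. For weights $W_1,\dots,W_N\in\R^R$ its dynamics is
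$$
T_i(\s)=\sgn\bigl(W_i\cdot\varphi_i(\s)\bigr).
$$
A \emph{learning rule} is any map from the patterns to the weights. The network and the rule have \emph{range at most $B$} if, for all patterns and each $i$, any two nonzero values of $|W_i\cdot\varphi_i|$ differ by a factor of at most $B$.
\end{definition}

We put $\sgn0=0$; any fixed way of breaking ties can be realized with one more synapse. If the features and weights are integers with $b$ binary digits, the range is at most $4^bR$.

The definition contains the Hopfield models of all orders on all hypergraphs, with Hebbian, pseudo-inverse or optimally trained weights. It also contains Kanerva's sparse distributed memory, which Chou \cite{Chou} showed to have exponential capacity. Finally, it contains the one-step binary versions of memories based on random features \cite{Hoover} or on linear attention; see \cite{GC,Zhang} for recent studies of the capacity of memories with finitely many features.

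The classical lower bound in this generality is Cover's counting theorem \cite{Cover}. It gives $R\ge(\frac12-o(1))M$ as soon as a single error has to be corrected. Keeler \cite{Keeler} found, by an approximate calculation, that the stored information is indeed proportional to the number of connections, both in Hopfield models of any order and in Kanerva's model. Perceptrons that classify whole sets rather than points have been treated by the replica method when the sets are in random position \cite{CLS}. The law of robustness of Bubeck and Sellke \cite{BS} concerns Lipschitz interpolation and gains a factor of the dimension, which is not visible on the exponential scale. We know of no earlier bound that improves the exponent in Cover's theorem for arbitrary features and arbitrary learning.

We will determine the true exponent. For $0<\vr<1/2$ put $\nu_\vr=\frac12-\sqrt{\vr(1-\vr)}$ and
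\begin{equation}\label{eq:Phi}
\Phi_\vr(\nu)=2\int_0^\nu\arcosh\frac{1-2\vr}{2\sqrt{v(1-v)}}\,dv,\qquad 0\le\nu\le\nu_\vr .
\end{equation}
This function increases from $0$ to $I(1-2\vr)$, see Lemma \ref{lem:Phi}. For $0<\alpha<I(1-2\vr)$ we may therefore define
$$
s(\alpha,\vr)=H\bigl(\Phi_\vr^{-1}(\alpha)\bigr).
$$

To see that about $e^{s(\alpha,\vr)N}$ synapses suffice, take the classical Hebbian model without repeated indices,
\begin{equation}\label{eq:Hebb}
T_i(\s)=\sgn\sum_{S\not\ni i,\ |S|=n}W_{i,S}\prod_{j\in S}\s_j,\qquad
W_{i,S}=\sum_{\mu=1}^M\xi_i^\mu\prod_{j\in S}\xi_j^\mu ,
\end{equation}
and let $n=\lfloor\nu N\rfloor$. This is \eqref{eq:KH} with a Krawtchouk polynomial of degree $n+1$ as interaction function. It has $R=\binom{N-1}n\le e^{NH(\nu)}$ synapses per neuron and range at most $MR$.

\begin{theorem}\label{thm:Hebb}
Let $0<\vr<1/2$, $0<\nu<\nu_\vr$ and $0<\alpha<\Phi_\vr(\nu)$, and consider the dynamics \eqref{eq:Hebb}.
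\begin{enumerate}
\item If $\vr<1/4$ and $\alpha<I(1-4\vr)/2$, then $\P(\mathcal A_\vr)\to1$.
\item If $\alpha<I(1-2\vr)/2$, then $\P(\mathcal R_\vr)\to1$.
\end{enumerate}
\end{theorem}

This follows from a signal-to-noise estimate. Our main result is the converse: neither better features nor a better learning rule can improve the exponent.

\begin{theorem}\label{thm:main}
Let $0<\vr<1/2$ and $0<\alpha<I(1-2\vr)$. Consider any sequence of networks with $R=R_N$ synapses per neuron, where
$$
\limsup_{N\to\infty}\frac1N\log R<s(\alpha,\vr).
$$
\begin{enumerate}
\item There is $c>0$ such that, for all large $N$,
$$
\P(\text{there exist weights for which $\mathcal A_\vr$ holds})\le\exp(-e^{cN}).
$$
\item Assume that $s(\alpha,\vr)\le2\alpha$. This is true for all $\alpha$ if $\vr\le1/4$, and for all sufficiently small $\alpha$ otherwise. Then $\P(\mathcal R_\vr)\to0$ for every learning rule of range at most $\exp(e^{o(N)})$.
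\end{enumerate}
\end{theorem}

\begin{rem}
Letting $\nu$ decrease to $\Phi_\vr^{-1}(\alpha)$ in Theorem \ref{thm:Hebb}, we see that $s(\alpha,\vr)$ is the exact exponent for arbitrary errors whenever $\vr<1/4$ and $\alpha<I(1-4\vr)/2$. Apart from its boundary, this is the whole range in which the question makes sense. Beyond it, two of the balls intersect with probability tending to one (apply Chebyshev's inequality; the distances between patterns are pairwise independent). For random errors, $\vr\le1/4$ and range $\exp(e^{o(N)})$, it is the exact exponent at every load in Theorem \ref{thm:source}.
\end{rem}

\begin{rem}
By Lemma \ref{lem:Phi} we always have $s(\alpha,\vr)>\alpha$. For instance, $\vr=1/4$ and $\alpha=0.064$ give $s\approx0.090$, that is $R\approx M^{1.4}$. So, in the situations covered by Theorem \ref{thm:main}, a working memory stores an exponentially small number $M/R$ of bits per synapse. In contrast, the exponential model needs only $M$ features per neuron if these may depend on the patterns. Replacing its kernel by a fixed feature map thus costs a power of $M$, however the map is chosen and the weights are retrained.
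\end{rem}

\begin{rem}
Like Theorem \ref{thm:source}, our results concern one update of each neuron. The proof of Theorem \ref{thm:main} looks at a single neuron, so it also applies to one asynchronous sweep in a fixed order. We prove no lower bound for repeated sweeps, nor for the weaker requirement that only most of the random cues be restored. We do not know whether the two additional hypotheses in part 2 can be dropped.
\end{rem}

The main idea behind Theorem \ref{thm:main} is to extract a Hebbian rule from an arbitrary one. We regard the weights of a neuron as a function of the $M$ bits it has to output and take the Fourier coefficients of degree one. This yields one signal per pattern, and the crosstalk between these signals is small. We then show that a space of $R$ functions cannot contain so many signals of this kind. The details occupy the next section.

\section{Proofs}

We write $\theta=1-2\vr$, and $\Phi=\Phi_\vr$ when no confusion can arise. Let us first collect the properties of this function.

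\begin{lemma}\label{lem:Phi}
For $0<\nu\le\nu_\vr$ let $u$ be the larger solution of $(1-\nu)u+\nu/u=\theta$. Put $t=(1-u)/(1+u)$ and define $p$ by $u^p=\nu/(1-\nu)$. Then $0<t<1$, $p\ge2$ and
\begin{equation}\label{eq:closed}
\frac{\Phi(\nu)}2=\frac1p\log\bigl((1+t)^p+(1-t)^p\bigr)-\vr\log t-H(\vr)+\Bigl(\frac12-\frac1p\Bigr)H(\nu).
\end{equation}
Moreover $\Phi(\nu_\vr)=I(\theta)$, the function $H-\Phi$ is strictly increasing, and $H(\nu)/\Phi(\nu)\to1$ as $\nu\to0$. If $\vr\le1/4$, then $H<2\Phi$ on $(0,\nu_\vr]$.
\end{lemma}

\begin{proof}
Note that $2\sqrt{\nu_\vr(1-\nu_\vr)}=\theta$. Solving the quadratic equation gives
$$
u\sqrt{(1-\nu)/\nu}=\exp\Bigl(\arcosh\frac{\theta}{2\sqrt{\nu(1-\nu)}}\Bigr)\ge1 .
$$
The root $u$ tends to $\theta<1$ as $\nu\to0$ and decreases with $\nu$. Hence $p$ decreases from $\infty$ to $2$, and
\begin{equation}\label{eq:deriv}
\Phi'=H'+2\log u=(1-2/p)H'.
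\end{equation}
By the choice of $p$, the right hand side of \eqref{eq:closed} equals
$$
\tfrac12H(\nu)+\nu\log(1-t)+(1-\nu)\log(1+t)-\vr\log t-H(\vr).
$$
The equation for $u$ is equivalent to $(1-\vr)t+\vr/t=1-2\nu$, which says that the partial derivative of this expression in $t$ vanishes. Its total derivative in $\nu$ is therefore $\frac12H'+\log u=\frac12\Phi'$. As $\nu\to0$ we have $t\to\vr/(1-\vr)$, and the expression tends to $0$. This proves \eqref{eq:closed}. At $\nu=\nu_\vr$ we have $p=2$ and $t^2=\vr/(1-\vr)$, so \eqref{eq:closed} gives $\Phi(\nu_\vr)=\log2-H(\vr)=I(\theta)$.

By \eqref{eq:deriv}, $H-\Phi$ is strictly increasing and $\Phi'/H'$ decreases from $1$. Thus $H/\Phi$ increases from $1$. It remains to show that, for $\theta\ge1/2$,
$$
2\Phi(\nu_\vr)-H(\nu_\vr)=2I(\theta)+I\bigl(\sqrt{1-\theta^2}\bigr)-\log2>0 .
$$
Since $I(x)=\sum_{k\ge1}x^{2k}/(2k(2k-1))$, this is a convex function of $\theta^2$. It vanishes at $\theta=0$ and exceeds $0.01$ at $\theta=1/2$, and the claim follows.
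\end{proof}

We next treat the Hebbian model. Estimating Krawtchouk polynomials through their successive ratios is a standard device from coding theory \cite{MRRW}.

\begin{proof}[Proof of Theorem \ref{thm:Hebb}]
For $z\in\{-1,+1\}^{N-1}$ we have
$$
\binom{N-1}j^{-1/2}\sum_{|S|=j}\prod_{l\in S}z_l=k_j\Bigl(\sum_lz_l\Bigr),
$$
where the polynomials $k_j$ are defined by $k_0=1$ and
$$
xk_j(x)=b_{j+1}k_{j+1}(x)+b_jk_{j-1}(x),\qquad b_j=\sqrt{j(N-j)}.
$$
They are orthonormal for uniformly distributed $z$. Each is even or odd and has only real zeros. The dynamics reads
$$
T_i(\s)=\sgn\sum_{\lambda=1}^M\xi_i^\lambda k_n(X_\lambda),\qquad X_\lambda=\sum_{j\ne i}\xi_j^\lambda\s_j .
$$

Put $\theta_0=2\sqrt{\nu(1-\nu)}<\theta$. Let $x\ge\theta_0N\ge2b_n$, and set $\zeta_j=\exp\arcosh(x/(2b_j))$ for $1\le j\le n$. We claim that $k_j(x)/k_{j-1}(x)\ge\zeta_j$. This is clear for $j=1$, and by induction
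$$
b_{j+1}\frac{k_{j+1}(x)}{k_j(x)}\ge x-\frac{b_j}{\zeta_j}=\frac{x+\sqrt{x^2-4b_j^2}}2\ge b_{j+1}\zeta_{j+1}.
$$
In particular the zeros of $k_n$ lie in $(-\theta_0N,\theta_0N)$, and $k_n$ is positive and increasing on $[\theta_0N,\infty)$. Let $\Theta=k_n(\theta N-1)$. Multiplying the ratios gives a Riemann sum for \eqref{eq:Phi}, so that
$$
\Theta^2\ge e^{N(\Phi(\nu)-o(1))}.
$$
For large $N$ and $\s\in\mathcal B(\xi^\mu,\vr N)$, the signal $k_n(X_\mu)$ is at least $\Theta$.

Fix $\theta'\in(\theta_0,\theta)$. We claim that there is $\varepsilon>0$ such that, for large $N$ and all possible values $x$ of $X_\lambda$ with $|x|\le\theta'N+1$,
\begin{equation}\label{eq:small}
M\le e^{-\varepsilon N}\Theta^2,\qquad |k_n(x)|\le e^{-\varepsilon N}\Theta .
\end{equation}
The first inequality holds because $\alpha<\Phi(\nu)$. If $|x|\le\theta_0N$, then orthonormality gives
$$
k_n(x)^2\le1/\P(X_\lambda=x)\le e^{N(I(\theta_0)+o(1))}.
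$$
Lemma \ref{lem:Phi}, applied with $\vr_0=(1-\theta_0)/2$, shows that $I(\theta_0)=\Phi_{\vr_0}(\nu)<\Phi_\vr(\nu)$. If $|x|>\theta_0N$, we factor $k_n$ over its zeros and obtain
$$
|k_n(x)|/\Theta\le\bigl(1-(\theta-\theta')/2+1/N\bigr)^n .
$$
This proves \eqref{eq:small}.

Fix $\mu$, $i$ and the set of coordinates in which $\s$ differs from $\xi^\mu$. Given $\xi^\mu$, the variables
$$
Y_\lambda=\xi_i^\lambda k_n(X_\lambda)\,1\{|X_\lambda|\le\theta'N+1\},\qquad\lambda\ne\mu,
$$
are independent and centered, with variance at most $1$. Bernstein's inequality and \eqref{eq:small} give
$$
\P\Bigl(\Bigl|\sum_{\lambda\ne\mu}Y_\lambda\Bigr|\ge\Theta\Bigr)\le2\exp(-e^{\varepsilon N}/3).
$$
We sum this over the at most $MN2^N$ choices. With probability tending to one it follows that $T(\s)=\xi^\mu$ for all $\mu$ and all $\s\in\mathcal B(\xi^\mu,\vr N)$ which satisfy
\begin{equation}\label{eq:sep}
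|\s\cdot\xi^\lambda|\le\theta'N\qquad\text{for all }\lambda\ne\mu .
\end{equation}
The probability that one of the cues $\wt\xi^\mu$ violates \eqref{eq:sep} is at most $2M^2e^{-NI(\theta')}$. Moreover $|\s\cdot\xi^\lambda|\le|\xi^\mu\cdot\xi^\lambda|+2\vr N$. So, if $\theta'>2\vr$, the probability that some point of some ball violates \eqref{eq:sep} is at most $2M^2e^{-NI(\theta'-2\vr)}$. Both assertions follow by taking $\theta'$ close to $\theta$.
\end{proof}

We turn to Theorem \ref{thm:main} and begin by isolating the task of one neuron. Let $m=N-1$ and $\X=\{-1,+1\}^m$, and write $\xi^\mu=(x^\mu,y_\mu)$. The points $x^\mu\in\X$ and the labels $y_\mu=\pm1$ are independent and uniform. We condition on the features and put $\varphi(\s)=\varphi_N(\s,+1)$ for $\s\in\X$. The symbol $\av$ denotes the uniform average over the indicated variables. For symmetric matrices, $A\preceq A'$ means that $A'-A$ is positive semidefinite.

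A \emph{test family} assigns to every $x\in\X$ a list of cues $\s_{x,1},\dots,\s_{x,d}\in\X$. We say that $W\in\R^R$ \emph{fits} the index $\mu$ if
$$
y_\mu\,W\cdot\varphi(\s_{x^\mu,j})>0\qquad\text{for all }j\le d .
$$
Let $r=\lfloor\vr N\rfloor-1$. If $\dist(\s,x^\mu)=r$, then $(\s,+1)\in\mathcal B(\xi^\mu,\vr N)$ for either value of $y_\mu$. Hence, when all test cues of $x$ have distance $r$ from $x$, the event $\mathcal A_\vr$ forces $W_N$ to fit every index.

With a test family we associate the number
\begin{equation}\label{eq:Gamma}
\Gamma=\sup\Bigl\{\av_{x,j}|K(x,\s_{x,j})|:\ \operatorname{rank}K\le R,\ \av_{x,\s}K(x,\s)^2\le1\Bigr\},
\end{equation}
where $K$ runs through real $\X\times\X$ matrices. It does not depend on $\varphi$, and $\Gamma\ge1$. We will use it in the following form. Let $\psi:\X\to\R^R$ be any map, let $Z_x\succeq0$ for $x\in\X$, and put $q_x(\s)=\psi(\s)^{\mathsf T}Z_x\psi(\s)$. Then
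\begin{equation}\label{eq:gauss}
\av_{x,j}\sqrt{q_x(\s_{x,j})}\le2\Gamma\bigl(\av_{x,\s}q_x(\s)\bigr)^{1/2}.
\end{equation}
To see this, apply \eqref{eq:Gamma} to $K(x,\s)=\gamma^{\mathsf T}Z_x^{1/2}\psi(\s)$ with a standard Gaussian vector $\gamma$. Then take expectations, using Jensen's inequality and $\sqrt{\pi/2}\le2$.

The first task is to estimate $\Gamma$. Let $\|A\|_p$ be the Schatten norm, that is, the $\ell^p$ norm of the singular values of $A$. Hanner's inequality for matrices states that, for every $p\ge2$,
\begin{equation}\label{eq:Hanner}
\|X+Y\|_p^p+\|X-Y\|_p^p\le(\|X\|_p+\|Y\|_p)^p+\bigl|\|X\|_p-\|Y\|_p\bigr|^p .
\end{equation}
It is due to Ball, Carlen and Lieb \cite{BCL} for $p\ge4$, and to Hein\"avaara \cite[Corollary 1.1]{Heinavaara} in general. The induction below is modeled on the use of the scalar inequality by Kirshner and Samorodnitsky \cite{KS}. For the connection between \eqref{eq:Hanner} and block matrices see \cite{Audenaert}.

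\begin{lemma}\label{lem:Gamma}
Let $0<\nu<\nu_\vr$ and $R\le e^{NH(\nu)}$.
\begin{enumerate}
\item If the cues of each $x$ are all the points at distance $r$ from $x$, then $\Gamma\le e^{N(\Phi(\nu)/2+o(1))}$.
\item Let $d=\lceil e^{N(H(\nu)-\Phi(\nu))}\rceil$. Let the $\s_{x,j}$ be independent, with $\s_{x,j}$ uniform among the points at distance $r$ from $x$. Then $\E\Gamma\le e^{N(\Phi(\nu)/2+o(1))}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $t$ and $p$ from Lemma \ref{lem:Phi} and put $\beta=(1+t)^p+(1-t)^p$. We show by induction on $m$ that
\begin{equation}\label{eq:majorant}
|A(x,\s)|\le t^{\dist(x,\s)}\text{ for all }x,\s\quad\Longrightarrow\quad\|A\|_p^p\le\beta^m .
\end{equation}
The case $m=0$ is trivial. For $m\ge1$, split $A$ into four blocks according to the last coordinates of $x$ and $\s$. Write $A=X+Y$, where $X$ consists of the diagonal blocks and $Y$ of the other two. By induction $\|X\|_p^p\le2\beta^{m-1}$ and $\|Y\|_p^p\le2t^p\beta^{m-1}$. Conjugation by a diagonal sign matrix turns $X+Y$ into $X-Y$, so the left hand side of \eqref{eq:Hanner} is $2\|A\|_p^p$. The right hand side is nondecreasing in both norms, and hence at most $2\beta^m$. This proves \eqref{eq:majorant}.

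Let $K$ be as in \eqref{eq:Gamma}, so that $\|K\|_2\le2^m$. Put $A(x,\s)=t^r\sgn K(x,\s)$ if $\dist(x,\s)=r$, and $A(x,\s)=0$ otherwise. Since $K$ has at most $R$ nonzero singular values, H\"older's inequality gives
$$
t^r\sum_{\dist(x,\s)=r}|K(x,\s)|=\tr(A^{\mathsf T}K)\le\|A\|_p\,R^{1/2-1/p}\,\|K\|_2 .
$$
The constant $\Gamma_0$ of the test family in part 1 therefore satisfies
$$
\Gamma_0\le\binom mr^{-1}t^{-r}\beta^{m/p}R^{1/2-1/p}.
$$
By Stirling's formula and \eqref{eq:closed}, this is the first assertion.

For the random family and fixed $K$, the expectation of $\av_{x,j}|K(x,\s_{x,j})|$ is at most $\Gamma_0$. Let $\epsilon_{x,j}$ be independent fair signs, let $e_x$ be the standard basis vectors, and put $\mathcal E=\sum_{x,j}\epsilon_{x,j}e_xe_{\s_{x,j}}^{\mathsf T}$. Symmetrization and the contraction principle \cite[Lemma 6.3, Theorem 4.12]{LT} give
$$
\E\Gamma\le\Gamma_0+\frac4{2^md}\,\E\sup_K|\tr(\mathcal E^{\mathsf T}K)|\le\Gamma_0+\frac{4\sqrt R}d\,\E\|\mathcal E\|_\infty .
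$$
The summands of $\mathcal E$ are independent and centered and have norm one. Both $\E\,\mathcal E\mathcal E^{\mathsf T}$ and $\E\,\mathcal E^{\mathsf T}\mathcal E$ are $d$ times the identity. In this situation the matrix Bernstein inequality \cite[Theorem 6.1.1]{Tropp} states that
$$
\E\|\mathcal E\|_\infty\le\sqrt{2d\log2^{N}}+\tfrac13\log2^{N}\le2N\sqrt d .
$$
Thus $\E\Gamma\le\Gamma_0+8N\sqrt{R/d}$, and $R/d\le e^{N\Phi(\nu)}$.
\end{proof}

The next lemma will bound the crosstalk. It is the well-known level-one inequality (compare \cite{Talagrand}), and we include its short proof.

\begin{lemma}\label{lem:level}
Let $\chi:\{-1,+1\}^k\to[-1,1]$ and $a=\av_y|\chi(y)|>0$. Then
$$
\sum_{\mu\le k}\bigl(\av_yy_\mu\chi(y)\bigr)^2\le2a^2\log(2/a).
$$
\end{lemma}

\begin{proof}
Let $c\in\R^k$ be a unit vector. Let $\E'$ be the expectation under the density $|\chi|/a\le1/a$ with respect to the uniform distribution. For $\eta>0$, Jensen's inequality gives $\exp(\eta\,\E'|c\cdot y|)\le(2/a)e^{\eta^2/2}$. Optimizing in $\eta$ we obtain
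$$
|\av_y(c\cdot y)\chi(y)|\le a\,\E'|c\cdot y|\le a\sqrt{2\log(2/a)}.
$$
Now take the supremum over $c$.
\end{proof}

We can now prove a version of Cover's theorem for sets of cues, in which $\Gamma^2$ takes the place of the dimension. As in Forster's bound on the sign rank \cite{Forster}, we begin by reweighting the cues, although the weights we need are of a different kind.

\begin{proposition}\label{prop:all}
For every test family and every $\varphi:\X\to\R^R$,
$$
\P(\text{some $W$ fits all $\mu\le M$})\le(R+2Md)\exp\Bigl(-\frac M{32\,\Gamma^2}\Bigr).
$$
\end{proposition}

\begin{proof}
Replacing a value $\varphi(\s)=0$ by a nonzero vector can only enlarge the event. So we assume that $\varphi$ vanishes nowhere. Put $L=4\Gamma^2$.

\emph{Step 1: the weights.} For a probability vector $w=(w(x,j))_{x\in\X,\,j\le d}$ let
$$
\Sigma_x=\sum_jw(x,j)\,\varphi(\s_{x,j})\varphi(\s_{x,j})^{\mathsf T},\qquad\Sigma=\av_x\Sigma_x\ne0 .
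$$
We claim that $w$ can be chosen such that $\Sigma_x\preceq L\Sigma$ for all $x$.

Suppose not. Apply the minimax theorem to the bilinear function $\sum_x\tr Z_x(\Sigma_x-L\Sigma)$, where $Z_x\succeq0$ and $\sum_x\tr Z_x=1$. It yields one family $(Z_x)$ for which this function is positive for all $w$. Put $q_x=\varphi^{\mathsf T}Z_x\varphi$ and $\bar q=\av_xq_x$. Taking point masses for $w$, we find
$$
q_x(\s_{x,j})>L\,\bar q(\s_{x,j})\qquad\text{for all }x,j .
$$
In particular $\bar q>0$ at every test cue. Let $\psi=\varphi/\sqrt{\bar q}$ where $\bar q>0$, and $\psi=0$ elsewhere. Then \eqref{eq:gauss} gives $\sqrt L<2\Gamma$, a contradiction.

\emph{Step 2: the sample.} On the range of $\Sigma$, the matrices $\Sigma^{-1/2}\Sigma_{x^\mu}\Sigma^{-1/2}$ are independent, have eigenvalues in $[0,L]$, and have the identity as their mean. By the matrix Chernoff inequality \cite[Theorem 5.1.1]{Tropp}, the least eigenvalue of their sum is at least $M/2$, except with probability $Re^{-M/(8L)}$. Fix $x^1,\dots,x^M$ outside this exceptional event. Then
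$$
\sum_\lambda\Sigma_{x^\lambda}\ne0\qquad\text{and}\qquad\Sigma_{x^\mu}\preceq\frac{2L}M\sum_\lambda\Sigma_{x^\lambda}\quad\text{for all }\mu .
$$
For $v\in\R^R$ and a pair $\omega=(\mu,j)$ write $[v](\omega)=\sqrt{w(x^\mu,j)}\;v\cdot\varphi(\s_{x^\mu,j})$. The last inequality says that
\begin{equation}\label{eq:spread}
\sum_j[v](\mu,j)^2\le\frac{2L}M\sum_\omega[v](\omega)^2\qquad\text{for all }v\text{ and }\mu .
\end{equation}

\emph{Step 3: the labels.} Let $\delta$ be the fraction of those $y\in\{-1,+1\}^M$ for which some $W_y$ fits all indices, and suppose that $\delta>0$. A fitting vector has a nonzero field at each test cue of the sample, so we may normalize it by $\max_\omega|[W_y](\omega)|=1$. For the other $y$ put $W_y=0$. Define
$$
v_\mu=\av_yy_\mu W_y,\qquad a(\omega)=\av_y|[W_y](\omega)| .
$$
Then $\sum_\omega a(\omega)\ge\delta$. Since $y_\mu[W_y](\mu,j)\ge0$ for every $y$, we also have $[v_\mu](\mu,j)=a(\mu,j)$. Apply \eqref{eq:spread} to each $v_\mu$, and then Lemma \ref{lem:level} to each function $y\mapsto[W_y](\omega)$. Omitting the pairs with $a(\omega)=0$, we obtain
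$$
\sum_\omega a(\omega)^2\le\frac{2L}M\sum_\omega\sum_\mu[v_\mu](\omega)^2\le\frac{4L}M\sum_\omega a(\omega)^2\log\frac2{a(\omega)} .
$$
By the inequalities of Jensen and Cauchy--Schwarz it follows that
$$
\frac M{4L}\le\log\frac{2\sum_\omega a(\omega)}{\sum_\omega a(\omega)^2}\le\log\frac{2Md}{\sum_\omega a(\omega)}\le\log\frac{2Md}\delta .
$$
Hence $\delta\le2Md\,e^{-M/(4L)}$. Adding the exceptional probability from Step 2 proves the proposition.
\end{proof}

For random errors we must also exclude that the learning rule gives up a few indices of its own choice. Step 2 does not survive such a choice. Instead we show that any set of indices on which all labelings can be fitted lies essentially in one of a small number of small subsets of $\X$. This is in the spirit of the container method \cite{BMS}, and it needs two lemmas. The first is a change of density of the kind familiar from factorization theory \cite{Pisier}.

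\begin{lemma}\label{lem:trim}
Let $\psi:\X\to\R^R$, $\Sigma=\av_\s\psi(\s)\psi(\s)^{\mathsf T}$ and $L>0$. There are numbers $w(x,j)\in[0,1]$ with $\av_{x,j}(1-w(x,j))\le\Gamma^2/L$ such that
$$
\Sigma_x:=\av_jw(x,j)\,\psi(\s_{x,j})\psi(\s_{x,j})^{\mathsf T}\preceq L\Sigma\qquad\text{for all }x .
$$
\end{lemma}

\begin{proof}
The least value of $\av_{x,j}(1-w(x,j))$ under these constraints is
$$
\min_{0\le w\le1}\ \sup_{Z_x\succeq0}\ \bigl[\av_{x,j}(1-w(x,j))+\av_x\tr Z_x(\Sigma_x-L\Sigma)\bigr].
$$
The bracket is affine in each argument and $w$ ranges over a compact convex set, so we may exchange the minimum and the supremum. With $q_x=\psi^{\mathsf T}Z_x\psi$, the minimum over $w$ equals
$$
\av_{x,j}\min\{1,q_x(\s_{x,j})\}-L\av_{x,\s}q_x(\s).
$$
By $\min\{1,q\}\le\sqrt q$ and \eqref{eq:gauss}, this is at most $\sup_{z\ge0}(2\Gamma z-Lz^2)=\Gamma^2/L$.
\end{proof}

The second lemma is a mistake bound for matrix multiplicative weights, as used in the online learning of quantum states \cite{Aaronson}.

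\begin{lemma}\label{lem:learn}
Let $\tau>0$, and let $E_x$, $x\in\X$, be symmetric matrices of a common size at most $R$ with eigenvalues in $[0,L]$. One can assign a set $D\subset\X$ to each word in the alphabet $\X\times\{+,-\}$ such that the following holds. For every $P\succeq0$ with $\tr P=1$ there is a word of length at most $4L\tau^{-1}\log R$ whose set satisfies
$$
\{x:\tr PE_x\ge4\tau\}\subset D\subset\{x:\tr PE_x>\tau\}.
$$
\end{lemma}

\begin{proof}
Given a word, let $G$ be the sum of $\pm E_x/L$ over its letters $(x,\pm)$. Put $\widehat P=e^G/\tr e^G$ and $D=\{x:\tr\widehat PE_x\ge2\tau\}$. Start from the empty word. As long as one of the two inclusions fails at some $x$, append $(x,+)$ if it is the first and $(x,-)$ if it is the second.

The quantity $\log\tr e^G-\tr PG$ is nonnegative and initially at most $\log R$. We use the Golden--Thompson inequality $\tr e^{G+G'}\le\tr(e^Ge^{G'})$ and the bound $e^{\pm z}\le1+(e^{\pm1}-1)z$ on $[0,1]$. They show that appending $(x,\pm)$ changes this quantity by at most
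$$
L^{-1}\bigl[(e^{\pm1}-1)\tr\widehat PE_x\mp\tr PE_x\bigr].
$$
This is at most $(2e-6)\tau/L$ in the first case and at most $(2/e-1)\tau/L$ in the second. Both numbers are smaller than $-\tau/(4L)$, so the procedure stops in time.
\end{proof}

Call $W$ \emph{$B$-admissible} if all nonzero values of $|W\cdot\varphi|$ lie in $[1,B]$.

\begin{proposition}\label{prop:most}
There are absolute constants $C,c>0$ with the following property. Let $R\le2^m$, $B\ge1$ and $\ell=m+\lceil2\log_2B\rceil+1$. For every $\varphi:\X\to\R^R$ and every test family with $M\ge C\ell^4\Gamma^2$,
$$
\P(\text{some $B$-admissible $W$ fits at least $0.9M$ indices})\le2e^{-cM}.
$$
\end{proposition}

\begin{proof}
Given $x^1,\dots,x^M$, call $A\subset\{1,\dots,M\}$ \emph{shattered} if for every $y\in\{-1,+1\}^A$ some admissible $W_y$ fits all indices in $A$.

\emph{Step 1: reduction to shattered sets.} Suppose that, given the $x^\mu$, the event has probability at least $e^{-M/20}$. There are at most $e^{MH(0.1)}\le e^{0.33M}$ index sets $J$ with $|J|\ge0.9M$. On one of them, at least $2^{0.9M}e^{-0.38M}\ge e^{0.24M}$ labelings can be fitted. This exceeds $\sum_{k\le M/25}\binom Mk$, as $H(1/25)<0.17$. By the Sauer--Shelah lemma there is a shattered set with $|A|\ge M/25$. It therefore suffices to show that such a set exists with probability at most $e^{-cM}$.

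Let $A$ be such a set and define
$$
v_\mu=\av_yy_\mu W_y,\qquad Z=\sum_{\mu\in A}v_\mu v_\mu^{\mathsf T},\qquad Q(\s)=\varphi(\s)^{\mathsf T}Z\varphi(\s).
$$
By Bessel's inequality $Q\le B^2$ on $\X$. If $\s$ is a test cue of $x^\mu$ with $\mu\in A$, then $v_\mu\cdot\varphi(\s)=\av_y|W_y\cdot\varphi(\s)|\ge1$. For such $\s$, Lemma \ref{lem:level} applied to $W_y\cdot\varphi(\s)/B$ yields
\begin{equation}\label{eq:Q}
1\le Q(\s)\le2\log(2B)\,(v_\mu\cdot\varphi(\s))^2\le\ell\,(v_\mu\cdot\varphi(\s))^2 .
\end{equation}

\emph{Step 2: removing cues.} Put $\tau=10^{-3}$ and $L=\ell\Gamma^2/\tau$. For each $U\subset\X$ fix, once and for all, weights $w$ and matrices $\Sigma,\Sigma_x$ as in Lemma \ref{lem:trim} for $\psi=1_U\varphi$. Starting from $U=\X$, we repeat the following round as long as $U$ contains a point with $Q\ge1$.

We have $\tr Z\Sigma=\av_\s1_UQ>0$. Let $\kappa(x)=\tr Z\Sigma_x/\tr Z\Sigma$. Apply Lemma \ref{lem:learn} on the range of $\Sigma$, with
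$$
E_x=\Sigma^{-1/2}\Sigma_x\Sigma^{-1/2},\qquad P=\Sigma^{1/2}Z\Sigma^{1/2}/\tr Z\Sigma .
$$
We obtain a word and a set $D$ with $\{\kappa\ge4\tau\}\subset D\subset\{\kappa>\tau\}$. By \eqref{eq:Q},
$$
\sum_{\mu\in A}\tr Z\Sigma_{x^\mu}\le\ell\sum_{\mu\in A}v_\mu^{\mathsf T}\Sigma_{x^\mu}v_\mu\le\ell L\sum_{\mu\in A}v_\mu^{\mathsf T}\Sigma v_\mu=\ell L\tr Z\Sigma .
$$
Consequently
\begin{equation}\label{eq:few}
\#\{\mu\in A:x^\mu\in D\}\le\ell L/\tau .
\end{equation}
Now define
\begin{align*}
\pi(\s)&=\av_{x,j}1\{x\notin D\}\,w(x,j)\,1\{\s_{x,j}=\s\},\\
U'&=\{\s\in U:\pi(\s)\ge8\tau2^{-m}\}.
\end{align*}
Since $\sum_{\s\in U}\pi(\s)Q(\s)=\av_x1\{x\notin D\}\tr Z\Sigma_x\le4\tau\av_\s1_UQ$, we have
\begin{equation}\label{eq:half}
\av_\s1_{U'}Q\le\tfrac12\av_\s1_UQ .
\end{equation}
Furthermore, by Lemma \ref{lem:trim} and the definition of $U'$,
\begin{equation}\label{eq:loss}
\av_{x,j}1\{x\notin D,\ \s_{x,j}\in U\setminus U'\}\le8\tau2^{-m}|U\setminus U'|+\Gamma^2/L .
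\end{equation}
The round ends by replacing $U$ with $U'$. Note that $D$ and $U'$ are determined by $U$ and the word.

\emph{Step 3: the container.} At the start of every round $2^{-m}\le\av_\s1_UQ\le B^2$. By \eqref{eq:half} there are thus at most $\ell$ rounds. Let $\mathcal C$ be the set of those $x\in\X$ which lie in none of the sets $D$ and have no test cue in the final set $U$. Every test cue of such an $x$ was removed in some round. Summing \eqref{eq:loss} over the rounds therefore gives
$$
2^{-m}|\mathcal C|\le8\tau+\ell\Gamma^2/L=9\tau<0.01 .
$$
By \eqref{eq:Q}, no $x^\mu$ with $\mu\in A$ has a test cue in the final $U$. If $C$ is large enough, \eqref{eq:few} then gives
$$
\#\{\mu:x^\mu\in\mathcal C\}\ge M/25-\ell^2L/\tau\ge0.03M .
$$

The set $\mathcal C$ is determined by at most $\ell$ words, each of length at most $4L\tau^{-1}\log R\le4\tau^{-2}\ell^2\Gamma^2$, in an alphabet of $2^{m+1}$ letters. So it belongs to a family of at most $\exp(C'\ell^4\Gamma^2)$ subsets of $\X$ of density below $0.01$. Here $C'$ is an absolute constant, and the family does not depend on the patterns. By Hoeffding's inequality, a fixed member of the family contains $0.03M$ of the points $x^\mu$ with probability at most $e^{-0.0008M}$. For large $C$ a union bound completes the proof.
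\end{proof}

It remains to put these results together.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\nu_0=\Phi^{-1}(\alpha)$, so that $s(\alpha,\vr)=H(\nu_0)$. Choose $0<\nu<\nu_0$ such that $R\le e^{NH(\nu)}\le2^m$ for all large $N$. Then $\Phi(\nu)<\alpha$.

For part 1, use the test family of Lemma \ref{lem:Gamma}(1). If $\mathcal A_\vr$ holds for some weights, then $W_N$ fits all indices. We have $d\le2^N$ and $M/\Gamma^2\ge e^{N(\alpha-\Phi(\nu)-o(1))}$. So Proposition \ref{prop:all} gives the claim for every $0<c<\alpha-\Phi(\nu)$.

For part 2, the statements about the condition $s(\alpha,\vr)\le2\alpha$ follow from Lemma \ref{lem:Phi}. Let $\varepsilon_\mu$ be the fraction of $\mathcal B(\xi^\mu,\vr N)$ which $T$ does not map to $\xi^\mu$. Given the patterns, $\mathcal R_\vr$ has probability
$$
\prod_\mu(1-\varepsilon_\mu)\le\exp\Bigl(-\sum_\mu\varepsilon_\mu\Bigr).
$$
It is therefore enough to prove that the event $\mathcal G=\{\sum_\mu\varepsilon_\mu\le N\}$ has vanishing probability.

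Draw the random test family of Lemma \ref{lem:Gamma}(2) independently of the patterns. Since $H-\Phi$ is strictly increasing,
$$
H(\nu)-\Phi(\nu)<s(\alpha,\vr)-\alpha\le\alpha ,
$$
so $d/M$ is exponentially small. The cues $(\s,+1)$ with $\dist(\s,x^\mu)=r$ make up the fraction
$$
\binom{N-1}r\Big/\sum_{k\le r+1}\binom Nk\ge\frac{r+1}{N(r+2)}\ge\frac1{2N}
$$
of the ball around $\xi^\mu$. Given the patterns, $W_N$ thus fails to fit $\mu$ with probability at most $2Nd\,\varepsilon_\mu$. On $\mathcal G$ the conditional expectation of the number of such indices is at most $2N^2d=o(M)$. By Markov's inequality,
$$
\P(\mathcal G)\le\P(W_N\text{ fits at least }0.9M\text{ indices})+o(1).
$$
By Lemma \ref{lem:Gamma}(2) and Markov's inequality, $\Gamma^2\le e^{N(\Phi(\nu)+o(1))}$ with probability tending to one. A positive multiple of $W_N$ is $B$-admissible with $B=\exp(e^{o(N)})$, so that $\ell=e^{o(N)}$. For such test families and large $N$ we therefore have $M\ge C\ell^4\Gamma^2$. Proposition \ref{prop:most}, applied conditionally on the test family, now shows that $\P(\mathcal G)\to0$.
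\end{proof}

\end{document}
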